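# The Price of Privacy in Function Tracking for Global Group Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Function tracking (Rychener, Kuhn and Hu, 2025) trains globally fair federated models by sharing a few predictions per round. It protects these predictions with additive noise, which changes the kernel of its Maximum Mean Discrepancy (MMD) regularizer. We determine how fair the regularized solution can be when both the kernel and the privacy mechanism are chosen optimally. Suppose that each shared prediction is $\varepsilon$-differentially private and contributes variance $\sigma^2$ to the tracked gradient, and set $S=\sigma\tanh(\varepsilon/2)$. Under the squared loss, the best worst-case violation of statistical parity is $\Theta(S^{-1/2})$ in general and $\Theta(S^{-1})$ if the predictor sees the protected attribute. A single kernel with a one-bit mechanism attains both rates, without density assumptions or discretization. In contrast, Gaussian and Laplacian noise give no worst-case guarantee with any kernel. If predictions must be deterministic, then no private mechanism gives one.

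## 1 INTRODUCTION

Institutions that train a joint model without pooling their records may want it to treat two demographic groups alike across their combined population. Rychener, Kuhn and Hu (2025), henceforth RKH, pursue this goal by penalizing the squared MMD between the prediction distributions of the two groups. Their method, function tracking, circulates a few predictions in each communication round, from which every client estimates the gradient of the penalty. They prove convergence to stationarity. They also show that adding Gaussian or Laplacian noise to the circulated predictions amounts to smoothing the kernel.

These results leave open how fair the trained model is. Statistical parity compares the acceptance rates of the groups after the score is thresholded, and this is the quantity reported in the experiments of RKH. A small MMD does not bound it. For example, let one group receive the score $\frac12-r$ and the other $\frac12+r$. The MMD tends to zero with $r$ for every continuous kernel, yet the threshold $\frac12$ separates the groups completely.

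One may hope to compensate with a larger penalty weight, another kernel or another mechanism. These choices affect the variance $\sigma^2$ of the tracked gradient, which enters the convergence bound of RKH. We therefore ask for the smallest parity gap that can be guaranteed at privacy level $\varepsilon$ and noise level $\sigma$. Table 1 gives the answer.

**Table 1.** Worst-case parity gap of the regularized solution under the best kernel, for $S=\sigma\tanh(\varepsilon/2)\ge1$. "Aware" means that the features determine the protected attribute.

| Mechanism | All data | Aware data | Aware data with densities $\le2$ |
|---|---|---|---|
| Gaussian noise | $1$ | $1$ | $\Omega(\log\log\sigma/\log\sigma)$ |
| Laplacian noise | $1$ | $1$ | $\Omega(\sigma^{-2/3})$ |
| Best $\varepsilon$-private mechanism | $\Theta(S^{-1/2})$ | $\Theta(S^{-1})$ | $O(S^{-1})$ |

Our contributions are (1) lower bounds showing that additive noise, and deterministic prediction under any private mechanism, fail for every kernel, (2) a privately trackable kernel whose optimality conditions imply approximate parity at all thresholds for all data, and (3) a proof that no kernel and mechanism improve on this guarantee by more than a universal constant.

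**Notation.** For distributions $P,P'$ on $[0,1]$, we write $H_{P,P'}(z)=P([0,z])-P'([0,z])$. Their Wasserstein distance is $W_1(P,P')=\int_0^1|H_{P,P'}|$. We set $\gamma=\tanh(\varepsilon/2)$, with $\gamma=1$ in the non-private case $\varepsilon=\infty$, and $\zeta=\sum_{j\ge1}j^{-3/2}<2.62$.

## 2 RELATED WORK

**Group Fairness.** MMD penalties were used by Prost et al. (2019) and Rychener et al. (2022), and we measure parity in the Kolmogorov distance as the latter do. Vayer and Gribonval (2023) bound Wasserstein distances by kernel norms over suitable classes of distributions. The example above rules out such a bound for the Kolmogorov distance over all distributions, so we rely on optimality conditions instead. Chzhen et al. (2020) and Le Gouic et al. (2020) identify the best exactly fair aware regressor. The former also add noise to predictions in order to break ties.

**Private Fair Learning.** Besides RKH, the closest work is that of Xian et al. (2024). They obtain Kolmogorov guarantees for aware regression by post-processing private histograms. Their result is a finite-sample one that uses a trusted curator and incurs a binning error, so it is not directly comparable to ours. Xue and Yu (2026) study private federated fair classification. We know of no earlier work that optimizes the kernel and the mechanism of a fairness regularizer jointly.

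**Local Privacy.** Our mechanism combines randomized response (Warner, 1965) with random Fourier features (Rahimi and Recht, 2007). Duchi et al. (2018) showed that privatizing basis functions beats perturbing observations in density estimation, and Liu et al. (2026) give sharp rates for locally private distribution estimation. Dufraiche et al. (2026) remove the bias of Gaussian noise from gradients. Our lower bounds allow any such correction of the individual messages. Lemma A.2 is a continuous analogue of the factorization bounds of Edmonds et al. (2020).

**Proof Techniques.** Our bounded-density examples adapt lower bounds from deconvolution (Fan, 1991) and moment matching (Cai and Low, 2011; Wu and Yang, 2020). Perturbing a minimizer along the heat flow is the flow interchange idea of Matthes et al. (2009). Biler et al. (2010) use a maximum principle for the distribution function of particles with a fractional interaction, which is the structure behind Theorem 5.3.

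## 3 PRIVATE FUNCTION TRACKING WITH MMD METRICS

Let $X$ be a feature vector, $Y\in[0,1]$ a target and $A\in\{0,1\}$ a protected attribute with $p_a=\mathbb P(A=a)>0$. Their joint law is the mixture of the clients' distributions, and nothing below depends on how it is split. We call the data *aware* if $A$ is a function of $X$.

A predictor $h$ outputs a score $Z=h(X,U)\in[0,1]$, where $U$ is an independent random seed. It is *deterministic* if it ignores $U$. Let $P_a$ be the law of $Z$ given $A=a$, and let $H=H_{P_0,P_1}$. The *parity gap* is
$$\Delta(h)=\sup_z|H(z)|\in[0,1].$$

A kernel is a continuous function $\kappa(z,y)=\langle\phi(z),\phi(y)\rangle$ on $[0,1]^2$, where $\phi$ takes values in a Hilbert space. Its MMD is $\mathcal D_\kappa(P,P')=\|\int\phi\,\mathrm d(P-P')\|$. We study the problem of RKH with the squared loss,
$$\min_h\ F(h)=\mathbb E(Z-Y)^2+\mathcal D_\kappa(P_0,P_1)^2,\tag{1}$$
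where the penalty weight is absorbed into $\kappa$. Unless stated otherwise, the minimum is over all predictors. The penalty vanishes when $\Delta(h)=0$, so every minimizer is at least as accurate as every exactly fair predictor.

The gradient of the penalty couples the clients through the derivative of
$$C(z)=\int\kappa(z,y)\,(P_0-P_1)(\mathrm dy).$$
Function tracking estimates $C'$ from messages about sampled predictions.

**Definition 3.1 (Tracking Scheme).** A tracking scheme for $\kappa$ consists of a mechanism, which maps $y\in[0,1]$ to a message $M\sim Q_y$ in a standard Borel space, and a measurable decoder $g(z,M)$. The mean $\kappa'(z,y)=\mathbb E_{M\sim Q_y}g(z,M)$ must satisfy
$$\kappa(z,y)-\kappa(0,y)=\int_0^z\kappa'(t,y)\,\mathrm dt\qquad\forall z,y.$$
The scheme has *noise level* $\sigma$ if $\operatorname{Var}g(z,M)\le\sigma^2$ for every $z$ and every distribution of the input $y$. It is *$\varepsilon$-private* if $Q_y\le e^\varepsilon Q_{y'}$ for all $y,y'$.

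Given $N$ independent messages per group, the difference $\widehat C'(z)$ between the two group averages of $g(z,M)$ is unbiased for $C'(z)$. RKH take $M=y+\xi$ and $g(z,M)=\partial_z\kappa_0(z,M)$ for a base kernel $\kappa_0$. By their Proposition 5.2, the tracked kernel $\kappa$ is then the convolution of $\kappa_0$ with the law of $\xi$.

The noise level determines the variance constant $\omega^2$ in Theorem B.3 of RKH. For models with $\|\nabla_\theta h_\theta\|\le1$, Minkowski's inequality gives $\omega^2\le32\sigma^2/N$. For the smallest valid $\sigma$, this order is attained when one group sits at a single score with unit gradient and the other has zero gradient. Thus $\sigma^2$ is, up to constants, the number of predictions per round needed to keep $\omega$ bounded in the worst case.

We first show that no choice of kernel, weight or decoder repairs additive noise.

**Theorem 3.2 (Limits of Additive Noise).** *Fix $b>0$, and let $M=y+b\xi$ with $\xi$ standard Gaussian or standard Laplacian. Let $\kappa$ be any kernel that has a tracking scheme with this mechanism and noise level $\sigma<\infty$.*

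*(i) For every $\eta>0$, there are aware data on which every minimizer of (1) has $\Delta\ge1-\eta$.*

*(ii) There are constants $c_b,\sigma_b>0$, depending only on $b$, with the following property. If $\sigma\ge\sigma_b$, then there are aware data, with $Y$ a function of $X$ and of density at most $2$ in each group, on which every minimizer satisfies*
$$\Delta\ \ge\ W_1(P_0,P_1)\ \ge\ \begin{cases}c_b\,\log\log\sigma/\log\sigma&\text{(Gaussian)},\\ c_b\,\sigma^{-2/3}&\text{(Laplacian)}.\end{cases}$$

Part (ii) shows that the loss is not caused by atoms or by the choice of the Kolmogorov distance. Even for bounded densities, the Gaussian mechanism needs a noise level exponential in $1/\delta$ to guarantee a gap of $\delta$.

The second obstruction applies to all private mechanisms.

**Theorem 3.3 (Impossibility for Deterministic Predictors).** *Restrict (1) to deterministic predictors.*

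*(i) Suppose that $\kappa$ has an $\varepsilon$-private tracking scheme with $\varepsilon,\sigma<\infty$. Then there are data with $X=A$ on which, for every $\lambda>0$, every minimizer for the kernel $\lambda\kappa$ has $\Delta=1$.*

*(ii) The kernel $2\sigma\min\{z,y\}$ has a non-private tracking scheme with noise level $\sigma$. For all data, its minimizers satisfy $\Delta\le\sigma^{-1/2}$.*

The kernel in (ii) induces the energy distance, which RKH use in their experiments. The two parts together imply that it has no private tracking scheme of finite variance. For this kernel, a change of kernel is therefore unavoidable. It remains to find the right change.

## 4 ALGORITHM DESIGN

Our design has three components: a kernel, a mechanism and a trainable amount of output randomness. For $\lambda>0$, we use the kernel
$$\kappa_\star(z,y)=\sum_{j\ge1}w_j\cos(\pi jz)\cos(\pi jy),\qquad w_j=\lambda j^{-5/2}.\tag{2}$$
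Let $m_j=\int\cos(\pi jz)\,(P_0-P_1)(\mathrm dz)$. Integration by parts gives $\int_0^1H(z)\sin(\pi jz)\,\mathrm dz=m_j/(\pi j)$. Hence
$$\mathcal D_{\kappa_\star}(P_0,P_1)^2=\sum_jw_jm_j^2,\qquad H(z)=\sum_j\frac{2m_j}{\pi j}\sin(\pi jz)\quad\text{in }L^2[0,1].\tag{3}$$

To release a prediction $y$, draw a frequency $J$ with $\mathbb P(J=j)=j^{-3/2}/\zeta$. Then draw a sign $B\in\{-1,1\}$ with mean $\gamma\cos(\pi Jy)$. The message is $(J,B)$. As $J$ does not depend on $y$, it can come from a shared seed, so that only one bit is transmitted. The decoder is
$$g(z,J,B)=-\sigma B\sin(\pi Jz),\qquad\sigma=\pi\lambda\zeta/\gamma.\tag{4}$$

**Lemma 4.1 (Unbiased One-Bit Tracking).** *This is an $\varepsilon$-private tracking scheme for $\kappa_\star$ with noise level $\sigma$.*

Theorem 3.3 forces us to randomize the predictor, and one scalar parameter suffices. Let $\Lambda(x)=\operatorname{dist}(x,2\mathbb Z)$, which folds the real line onto $[0,1]$. For a predictor $h$ with score $Z$ and a *jitter* $\tau\ge0$, let $h_\tau$ be the predictor with score
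$$Z_\tau=\Lambda(Z+\tau\xi),\qquad\xi\sim\mathcal N(0,1)\text{ independent}.$$
The jitter plays no role in privacy. It is trained together with the model $h_\theta$, and we write $h_{\theta,\tau}$ for the jittered model.

**Algorithm 1: MMD-Fair FedAvg with One-Bit Tracking**

Fix a stepsize $\eta$ and a floor $\underline\tau>0$. Initialize $\theta^1$ and $\tau^1\ge\underline\tau$. For $t=1,\dots,T$:

1. Sample $N$ predictions of $h_{\theta^t,\tau^t}$ per group, and release one message $(J,B)$ for each.
2. Broadcast the messages, from which each client forms $\widehat C'$ using (4).
3. Obtain $\theta^{t+1}$ by local updates and averaging as in RKH, using $\widehat C'$.
4. Form an unbiased estimate $d^t$ of $\partial_\tau F(h_{\theta^t,\tau^t})$, and set $\tau^{t+1}=\max\{\underline\tau,\tau^t-\eta d^t\}$.

For step 4, take one fresh data point from each group $a$, with target $Y^a$, jittered score $Z^a$ and derivative $\dot Z^a=\partial_\tau Z^a$. By the chain rule,
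$$d^t=2\sum_a\big(p_a(Z^a-Y^a)+(-1)^a\widehat C'(Z^a)\big)\dot Z^a$$
is unbiased. Since $|\widehat C'|\le2\sigma$ and $\mathbb E(\dot Z^a)^2=1$, its second moment is at most $G^2$ with $G=2+8\sigma$. This holds even for $N=1$.

## 5 ANALYSIS OF ALGORITHM 1

In Sections 5.1 and 5.2, the kernel is $\kappa_\star$ and $S=\gamma\sigma=\pi\lambda\zeta$.

### 5.1 Arbitrary Models

The next result shows that a large parity gap always yields a descent direction.

**Theorem 5.1 (Stationarity Implies Parity).** *For all data, every predictor $h$ and every $\tau>0$,*
$$\frac{\mathrm d}{\mathrm d\tau}F(h_\tau)\le2\tau\big(1-S\,\Delta(h_\tau)^2\big).\tag{5}$$
*Consequently, $\Delta(h_\tau)\le S^{-1/2}$ whenever $\tau$ is a positive stationary point or a local minimizer of $\tau\mapsto F(h_\tau)$ on $[0,\infty)$. In particular, every minimizer of (1) has $\Delta\le S^{-1/2}$.*

The predictor $h$ may be any neural network with outputs in $[0,1]$, and it need not see $A$. For equalized odds, the penalty is a sum of MMD terms. The same proof then gives (5) with $\Delta^2$ replaced by the sum of the squared conditional gaps.

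The proof also explains the exponent in (2). For general weights, the noise level is proportional to $\sum_jjw_j$, and the bound on $\Delta^2$ is proportional to $\sum_j(j^4w_j)^{-1}$. For $w_j=j^{-p}$, both sums converge exactly when $2<p<3$. The energy distance is the excluded endpoint $p=2$. By the Cauchy–Schwarz inequality, the product of the two sums is smallest for $w_j\propto j^{-5/2}$.

The kernel $\kappa_\star$ is continuously differentiable but not Lipschitz smooth, so the convergence theorem of RKH does not apply to it verbatim. However, the fairness guarantee does not require $\theta^t$ to converge.

**Corollary 5.2 (Parity Along the Trajectory).** *With $\eta=\underline\tau/(G\sqrt T)$, the iterates of Algorithm 1 satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E\,\Delta(h_{\theta^t,\tau^t})^2\le\frac1S\left(1+\frac{G\log(1+\sqrt T)}{\underline\tau\sqrt T}\right),$$
*regardless of the number and size of the local updates in step 3.*

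By (5), imposing the floor $\underline\tau$ raises the optimal value by at most $\underline\tau^2$.

### 5.2 Aware Data

When the features determine the group, the same kernel achieves a quadratically better rate.

**Theorem 5.3 (Fast Rate).** *For all aware data, every minimizer of (1) has $\Delta\le1/S$.*

The idea is as follows. The penalty moves the two groups in opposite directions along the field $u=-C'$. By (3), $H$ is a derivative of order $\frac12$ of $u$, scaled by a constant times $1/\lambda$. This operator obeys a maximum principle, which confines the slope of $u$ to $[-p_1,p_0]$ for all data and all $\lambda$. A bounded Lipschitz function has a bounded derivative of order $\frac12$, and hence $H=O(1/\lambda)$.

### 5.3 Optimality

Define the worst-case gap of a kernel as the supremum of $\Delta$ over all data and all minimizers of (1). Let $\Delta^\star(\varepsilon,\sigma)$ be its infimum over all kernels that have an $\varepsilon$-private tracking scheme with noise level $\sigma$. Define $\Delta^\star_{\rm aware}$ in the same way, using aware data only.

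**Theorem 5.4 (Optimal Trade-Off).** *For every $\varepsilon\in(0,\infty]$ and every $\sigma$ with $S=\sigma\tanh(\varepsilon/2)\ge1$,*
$$\frac1{11\sqrt S}\le\Delta^\star(\varepsilon,\sigma)\le\frac1{\sqrt S},\qquad\frac1{64\,S}\le\Delta^\star_{\rm aware}(\varepsilon,\sigma)\le\frac1S.$$

Up to universal constants, privacy therefore multiplies the required noise level by $1/\tanh(\varepsilon/2)$, which is the cost of privatizing a single bit. The hard instances depend only on $S$ and use the threshold $\frac12$. Hence the lower bounds persist if the kernel and the mechanism are tailored to the data, and if only the usual classification threshold matters.

## 6 Conclusions

We have determined the optimal trade-off between parity, privacy and gradient noise for MMD function tracking. Gaussian and Laplacian noise cannot attain it with any kernel, whereas a fractional kernel with randomized response and a trainable jitter does.

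The results have three limitations. The lower bounds concern minimizers of (1) and are not sample complexity bounds for arbitrary fair learning algorithms. We do not prove matching upper bounds for Theorem 3.2(ii). Finally, as in RKH, the privacy guarantee covers each released prediction. Group labels, model updates and repeated releases about one person require separate accounting.

## References

Benyamini, Y. and Lindenstrauss, J. (2000). *Geometric Nonlinear Functional Analysis*, Vol. 1. AMS.

Biler, P., Karch, G. and Monneau, R. (2010). Nonlinear diffusion of dislocation density and self-similar solutions. *Comm. Math. Phys.* 294.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Chzhen, E., Denis, C., Hebiri, M., Oneto, L. and Pontil, M. (2020). Fair regression with Wasserstein barycenters. *NeurIPS*.

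Duchi, J., Jordan, M. and Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. *JASA* 113.

Dufraiche, J., Mangold, P., Perrot, M. and Tommasi, M. (2026). Learning with locally private examples by inverse Weierstrass private stochastic gradient descent. arXiv:2602.16436.

Edmonds, A., Nikolov, A. and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Le Gouic, T., Loubes, J.-M. and Rigollet, P. (2020). Projection to fairness in statistical learning. arXiv:2005.11720.

Liu, Y., Chang, X. and Hu, Q. (2026). Sharp critical rates for locally private distribution estimation. arXiv:2611.01289.

Matthes, D., McCann, R. and Savaré, G. (2009). A family of nonlinear fourth order equations of gradient flow type. *Comm. PDE* 34.

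Prost, F. et al. (2019). Toward a better trade-off between performance and fairness with kernel-based distribution matching. arXiv:1910.11779.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.

Rychener, Y., Kuhn, D. and Hu, Y. (2025). Global group fairness in federated learning via function tracking. *AISTATS*.

Rychener, Y., Taşkesen, B. and Kuhn, D. (2022). Metrizing fairness. arXiv:2205.15049.

Vayer, T. and Gribonval, R. (2023). Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *JMLR* 24.

Warner, S. (1965). Randomized response: a survey technique for eliminating evasive answer bias. *JASA* 60.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Xian, R., Li, Q., Kamath, G. and Zhao, H. (2024). Differentially private post-processing for fair regression. *ICML*.

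Xue, G. and Yu, Y. (2026). Federated fairness-aware classification under differential privacy. arXiv:2603.24392.

# Appendix

## A Auxiliary Results

Fix a tracking scheme for $\kappa$ with noise level $\sigma$. For input distributions $\rho_0,\rho_1$, let $q_0,q_1$ be the densities of the resulting messages with respect to a common measure, and define
$$\chi(\rho_0,\rho_1)^2=\frac12\int\frac{(q_0-q_1)^2}{q_0+q_1}\le1.$$
If the scheme is $\varepsilon$-private, then $|q_0-q_1|\le\gamma(q_0+q_1)$, and thus $\chi\le\gamma$.

**Lemma A.1 (Similar Messages Imply a Small Penalty).** *We have*
$$\mathcal D_\kappa(\rho_0,\rho_1)^2\le2\sigma\,\chi(\rho_0,\rho_1)\,W_1(\rho_0,\rho_1).$$

*Proof.* Let $\bar g(z)$ be the mean of $g(z,\cdot)$ under $\bar q=(q_0+q_1)/2$, the message density for the input $(\rho_0+\rho_1)/2$. Set
$$k(z)=\int\kappa'(z,y)\,(\rho_0-\rho_1)(\mathrm dy)=\int\big(g(z,\cdot)-\bar g(z)\big)(q_0-q_1).$$
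The Cauchy–Schwarz inequality with weight $\bar q$ gives $|k(z)|\le2\sigma\chi$. For point masses, this shows that $|\kappa'(z,y)-\kappa'(z,y')|\le2\sigma$. By Fubini's theorem, $C(z)=\int\kappa(z,y)(\rho_0-\rho_1)(\mathrm dy)$ is therefore a primitive of $k$. Integration by parts yields
$$\mathcal D_\kappa(\rho_0,\rho_1)^2=\int C\,\mathrm d(\rho_0-\rho_1)=-\int_0^1k(z)H_{\rho_0,\rho_1}(z)\,\mathrm dz,\tag{6}$$
which implies the bound. ∎

**Lemma A.2 (Privacy Forces Half a Derivative).** *Let the scheme be $\varepsilon$-private with $\varepsilon<\infty$, and set $\phi_j=\int_0^1\phi(y)\cos(\pi jy)\,\mathrm dy$. Then $\sum_{j\ge1}j\|\phi_j\|^2<\infty$. Moreover, for almost every $z\in(0,1)$,*
$$\liminf_{t\downarrow0}\ \|\phi(z+t)-\phi(z-t)\|^2/t=0.\tag{7}$$

*Proof.* Let $M\sim\bar Q=\int_0^1Q_y\,\mathrm dy$ and $\bar g(z)=\mathbb Eg(z,M)$. Privacy gives a jointly measurable density $r(y,\cdot)=\mathrm dQ_y/\mathrm d\bar Q\le e^\varepsilon$. Hence $\mathbb E\,r(y,M)^2\le e^\varepsilon$, and
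$$\kappa'(z,y)-\bar g(z)=\mathbb E\big[(g(z,M)-\bar g(z))\,r(y,M)\big].$$
Define the random coefficients
$$g_j=\int_0^1(g(z,M)-\bar g(z))\sin(\pi jz)\,\mathrm dz,\qquad r_j=\int_0^1r(y,M)\cos(\pi jy)\,\mathrm dy.$$
Integrating by parts in $z$ and using $\int_0^1\cos(\pi jy)\,\mathrm dy=0$, we obtain
$$\pi j\|\phi_j\|^2=-\iint\kappa'(z,y)\sin(\pi jz)\cos(\pi jy)\,\mathrm dz\,\mathrm dy=-\mathbb E[g_jr_j].$$
Bessel's inequality gives $\mathbb E\sum_jg_j^2\le\sigma^2/2$ and $\mathbb E\sum_jr_j^2\le e^\varepsilon/2$. The first claim follows from the Cauchy–Schwarz inequality.

Extend $\phi$ evenly with period $2$. By Parseval's identity,
$$\frac1t\int_0^1\|\phi(z+t)-\phi(z-t)\|^2\,\mathrm dz=8\sum_j\|\phi_j\|^2\,\frac{\sin^2(\pi jt)}t.$$
Each fraction on the right is at most $\pi j$ and tends to zero as $t\downarrow0$. The sum tends to zero by dominated convergence, and Fatou's lemma gives (7). ∎

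## B Proofs

Minimizers exist in all examples below. In each of them, the admissible joint laws of $(X,Z)$ form a weakly compact set on which $F$ is continuous.

### B.1 Proofs of Section 3

**Proof of Theorem 3.2(i).** We first show that $\chi(\delta_z,\delta_y)\le|z-y|/(2b)$. For Laplacian noise, the likelihood ratio is at most $e^{|z-y|/b}$, so $\chi\le\tanh(|z-y|/(2b))$. For Gaussian noise,
$$\chi^2\le\int(\sqrt{q_0}-\sqrt{q_1})^2=2\big(1-e^{-(z-y)^2/(8b^2)}\big)\le\frac{(z-y)^2}{4b^2}.$$
By Lemma A.1, $\phi$ is Lipschitz. A Lipschitz map from an interval to a Hilbert space is differentiable almost everywhere (Benyamini and Lindenstrauss, 2000, Chapter 5). Fix a point $z_0\in(0,1)$ of differentiability, and let $L=\|\phi'(z_0)\|^2$. As $\phi$ is bounded, for each $\alpha>0$ there is $c_\alpha$ with
$$\|\phi(z)-\phi(z_0)-(z-z_0)\phi'(z_0)\|\le\alpha|z-z_0|+c_\alpha(z-z_0)^2\qquad\forall z.\tag{8}$$

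Let $X=A$ be uniform, let $s=2A-1$, and set $Y=z_0+rs$ for a small $r>0$. Write $Z=z_0+rV$. By (8), as $r\to0$,
$$F/r^2=\mathcal J(V)+o(1),\qquad\mathcal J(V)=\mathbb E(V-s)^2+4L\,(\mathbb E[sV])^2,$$
uniformly over predictors with $\mathbb E(V-s)^2\le1$. These include all minimizers of $F$, because the constant predictor $z_0$ has $F=r^2$. They also include $V^\star=s/(1+4L)$.

The gradient of the quadratic functional $\mathcal J$ vanishes at $V^\star$, so $\mathcal J(V)-\mathcal J(V^\star)\ge\mathbb E(V-V^\star)^2$. Thus minimizers of $F$ satisfy $\mathbb E(V-V^\star)^2\to0$. It follows that $\mathbb P(sV>0)\to1$, and hence $H(z_0)\to1$. ∎

**Proof of Theorem 3.2(ii).** Let $|\psi|\le1$ and $\int_0^1\psi=0$. Let $A$ be uniform, let $Y$ have the law $\rho_a$ with density $1+(-1)^a\psi$ in group $a$, and set $X=(Y,A)$. Write $W=W_1(\rho_0,\rho_1)$, and suppose that
$$\mathcal D_\kappa(\rho_0,\rho_1)^2\le W^2/16.\tag{9}$$
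Comparing with the predictor $Z=Y$ shows that every minimizer has $\mathbb E|Z-Y|\le W/4$. The triangle inequality then gives
$$\Delta\ge W_1(P_0,P_1)\ge W-2\,\mathbb E|Z-Y|\ge W/2.$$
It remains to satisfy (9) with a large $W$.

*Part 1: Gaussian Noise.* For $2z-1=\cos\vartheta$ with $\vartheta\in[0,\pi]$, let $\psi(z)=\operatorname{sign}\sin((n+1)\vartheta)$. This square wave is orthogonal on $[0,\pi]$ to $\sin(j\vartheta)$ for $1\le j\le n$. Therefore $\psi$ is orthogonal on $[0,1]$ to all polynomials of degree less than $n$.

The function $H_{\rho_0,\rho_1}$ has slope $\pm2$ on $n+1$ intervals whose lengths $l_i$ sum to one. Hence
$$W\ge\sum_il_i^2/2\ge\frac1{2(n+1)}.$$

Let $q$ be the density of $\mathcal N(\frac12,b^2)$. As $(\rho_0+\rho_1)/2$ is uniform, Jensen's inequality gives $(q_0+q_1)/2\ge e^{-1/(24b^2)}q$. A Gaussian integral and the vanishing moments of $\psi$ yield
$$\frac14\int\frac{(q_0-q_1)^2}q=\iint\psi(y)\psi(y')\,e^{(y-\frac12)(y'-\frac12)/b^2}\,\mathrm dy\,\mathrm dy'\le\sum_{j\ge n}\frac{(4b^2)^{-j}}{j!}.$$
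Consequently, $\chi^2\le e^{7/(24b^2)}(4b^2)^{-n}/n!$.

Choose $n=\lceil3\log\sigma/\log\log\sigma\rceil$. Stirling's formula gives $\chi\le\sigma^{-3/2+o(1)}$, so $\sigma\chi\le W/32$ for large $\sigma$. Lemma A.1 now implies (9).

*Part 2: Laplacian Noise.* Fix a nonzero $\beta\in C_c^\infty(0,1)$ with $\int\beta=0$. All constants below depend only on $b$ and $\beta$. For independent uniform signs $s_i$, set
$$\Phi(z)=c_0n^{-2}\sum_{i=0}^{n-1}s_i\,\beta(nz-i),\qquad\psi=\Phi-b^2\Phi'',$$
where $c_0=(\|\beta\|_\infty+b^2\|\beta''\|_\infty)^{-1}$. Then $|\psi|\le1$ and $\int\psi=0$. On the $i$-th cell,
$$H_{\rho_0,\rho_1}(z)=2c_0s_i\Big(n^{-3}\int_0^{nz-i}\beta-b^2n^{-1}\beta'(nz-i)\Big).$$
For large $n$ and all signs, we thus have $\|H_{\rho_0,\rho_1}\|_\infty\le c_1/n$ and $W\ge c_2/n$.

Convolution with the Laplace density inverts $1-b^2\partial^2$, so $q_0-q_1=2\Phi$. In the notation of Lemma A.1, $\bar q$ and $\bar g$ do not depend on the signs, and $\bar q\ge e^{-1/b}/(2b)$ on $[0,1]$. Therefore
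$$\int_0^1(g(z,x)-\bar g(z))^2\,\mathrm dx\le2be^{1/b}\sigma^2.$$
Averaging over the signs and applying the Cauchy–Schwarz inequality on each cell, we find
$$\mathbb E_s\,k(z)^2=4c_0^2n^{-4}\sum_i\Big(\int(g(z,x)-\bar g(z))\,\beta(nx-i)\,\mathrm dx\Big)^2\le c_3^2\sigma^2n^{-5}.$$
By (6), some choice of signs has $\mathcal D_\kappa(\rho_0,\rho_1)^2\le c_1c_3\sigma n^{-7/2}$. This implies (9) for $n=\lceil c_4\sigma^{2/3}\rceil$ with $c_4$ large enough. ∎

**Proof of Theorem 3.3.** (i) By Lemma A.2, some $z_0\in(\frac14,\frac34)$ satisfies (7). Let $X=A$ be uniform and $Y=z_0+(2A-1)/4$. Every constant predictor has $F\ge\frac1{16}$. The predictor $z_0+(2A-1)t$ has
$$F=\tfrac1{16}-\tfrac t2+t^2+\lambda\|\phi(z_0+t)-\phi(z_0-t)\|^2,$$
which by (7) is less than $\frac1{16}$ for a suitable small $t$. Every deterministic minimizer therefore assigns different scores to the two groups, so $\Delta=1$.

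(ii) Take $M=y$ and $g(z,y)=2\sigma\mathbb 1[z<y]$, which has variance at most $\sigma^2$. The penalty equals $2\sigma\int_0^1H^2$. Given a minimizer and $0\le z<z+t\le1$, replace its score $Z$ with $Z-\min\{(Z-z)_+,t\}$. This collapses $[z,z+t]$ to a point. It raises the loss by at most $2t$ and lowers the penalty by $2\sigma\int_z^{z+t}H^2$. Letting $t\downarrow0$ and using right-continuity gives $\sigma H(z)^2\le1$. ∎

### B.2 Proofs of Section 4

**Proof of Lemma 4.1.** Given $J$, each value of $B$ has probability between $(1-\gamma)/2$ and $(1+\gamma)/2$. The ratio of these bounds is $e^\varepsilon$, which proves privacy. Moreover,
$$\mathbb E\,g(z,J,B)=-\pi\lambda\sum_jj^{-3/2}\sin(\pi jz)\cos(\pi jy)=\partial_z\kappa_\star(z,y),$$
where the series converges uniformly. Finally, $|g|\le\sigma$. ∎

### B.3 Proofs of Section 5

**Proof of Theorem 5.1.** For $y\in[0,1]$, let $\ell_y(x)=(\Lambda(x)-y)^2$. Between integers, $\ell_y''=2$. The derivative $\ell_y'$ jumps by $-4y$ at even integers and by $-4(1-y)$ at odd integers. Hence $\ell_y'(x)-2x$ is nonincreasing. Since $\xi$ has nonpositive covariance with any nonincreasing function of itself, we have for $\tau>0$
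$$\frac{\mathrm d}{\mathrm d\tau}\mathbb E(Z_\tau-Y)^2=\mathbb E[\xi\,\ell_Y'(Z+\tau\xi)]\le\mathbb E[2\xi(Z+\tau\xi)]=2\tau.$$

Next, $\cos(\pi j\Lambda(x))=\cos(\pi jx)$. The cosine moments of $h_\tau$ are therefore $m_j(\tau)=m_j(0)e^{-\pi^2j^2\tau^2/2}$. By (3), the derivative of the penalty equals $-2\tau I$, where
$$I=\pi^2\sum_jj^2w_jm_j(\tau)^2.$$
For $\tau>0$, the sine series in (3) converges uniformly. Its sum equals $H$ by right-continuity. The Cauchy–Schwarz inequality gives
$$\Delta(h_\tau)^2\le\frac4{\pi^2}\Big(\sum_j\frac{|m_j(\tau)|}j\Big)^2\le\frac{4I}{\pi^4}\sum_j\frac1{j^4w_j}=\frac{4\zeta^2}{\pi^3}\cdot\frac IS\le\frac IS.$$
This proves (5), and with it the claim for $\tau>0$.

Suppose finally that $\Delta(h)>S^{-1/2}$. By right-continuity, $|H(z)|>S^{-1/2}$ at some $z$ that is not an atom of $P_0$ or $P_1$. As $Z_\tau\to Z$, the same inequality holds for $h_\tau$ for all small $\tau$. By (5), the continuous function $F(h_\tau)$ is then strictly decreasing near $0$. Hence $\tau=0$ is not a local minimizer. ∎

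**Proof of Corollary 5.2.** Extend the logarithm to the left of $\underline\tau$ by its tangent. The extension is increasing, and its derivative is $\underline\tau^{-2}$-Lipschitz. Therefore
$$\log\tau^{t+1}\ge\log\tau^t-\frac{\eta d^t}{\tau^t}-\frac{\eta^2(d^t)^2}{2\underline\tau^2}.$$
Write $\Delta_t=\Delta(h_{\theta^t,\tau^t})$. Taking conditional expectations, applying (5) and summing over $t$, we get
$$2\eta\sum_{t=1}^T\big(S\,\mathbb E\Delta_t^2-1\big)\le\mathbb E\log\frac{\tau^{T+1}}{\tau^1}+\frac{T\eta^2G^2}{2\underline\tau^2}.$$
Since $\tau^{T+1}\le\tau^1+\eta\sum_t|d^t|$, Jensen's inequality bounds the right side by $\log(1+\sqrt T)+\frac12\le2\log(1+\sqrt T)$. Dividing by $2\eta T$ completes the proof. ∎

**Proof of Theorem 5.3.** Let $f=\mathbb E[Y|X]$. Up to an additive constant, $F$ equals
$$\mathcal F_f(Z)=\mathbb E(Z-f)^2+\sum_jw_jm_j(Z)^2.$$
We solve a smoothed problem and then pass to the limit. Let $f_n=\Lambda(f+\xi/n)$ for an independent standard Gaussian $\xi$. The density of $f_n$ given $A=a$ extends to a smooth, even, $2$-periodic function. Let $G_a$ be its primitive with $G_a(0)=0$. Then $G_a$ is odd and nondecreasing, and $G_a(x+2)=G_a(x)+2$.

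*Part 1: Constructing the Displacement Field.* Let $\mathcal U$ be the set of odd, $2$-periodic Lipschitz functions with $-p_1\le u'\le p_0$ almost everywhere. It is convex and compact in the uniform norm. Each $u\in\mathcal U$ vanishes at $0$ and $1$, so $|u|\le p_0p_1\le\frac14$. Together with $p_0+p_1=1$, this gives
$$|2u(z)-u(z+t)-u(z-t)|\le\min\{t,1\}\qquad\forall t>0.\tag{10}$$
Set $c=(\sqrt2\,\pi^3\lambda)^{-1}$ and $\nu(\mathrm dt)=c\,t^{-3/2}\mathrm dt$. For $r\ge0$, define
$$\mathcal A_ru(z)=\int_r^\infty\big(2u(z)-u(z+t)-u(z-t)\big)\,\nu(\mathrm dt).$$
Define also
$$\mathcal Bu=G_0\circ T_0-G_1\circ T_1,\qquad T_a(z)=z-(-1)^au(z)/p_a.$$
We claim that $\mathcal A_0u=\mathcal Bu$ for some $u\in\mathcal U$.

Fix $r>0$, and let $\Gamma u=u-\alpha\mathcal A_ru+\alpha\mathcal Bu$ for some $\alpha>0$. This function is odd, $2$-periodic and Lipschitz. With $v_a=G_a'(T_a(z))/p_a\ge0$ and $\nu_r=\nu((r,\infty))$, its derivative is almost everywhere
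$$\big(1-\alpha(2\nu_r+v_0+v_1)\big)u'(z)+\alpha\int_r^\infty\big(u'(z+t)+u'(z-t)\big)\nu(\mathrm dt)+\alpha v_0\,p_0+\alpha v_1\,(-p_1).$$
The $v_a$ are bounded uniformly in $u$ and $z$. For small $\alpha$, the display is thus a convex combination of numbers in $[-p_1,p_0]$. Hence the continuous map $\Gamma$ sends $\mathcal U$ into itself. Schauder's theorem provides a fixed point $u_r$, which satisfies $\mathcal A_ru_r=\mathcal Bu_r$.

Let $u$ be a uniform limit of $u_r$ along a sequence $r\downarrow0$. By (10) and dominated convergence, $\mathcal A_0u=\mathcal Bu$. Moreover,
$$|\mathcal Bu|\le c\int_0^\infty\min\{t,1\}\,t^{-3/2}\,\mathrm dt=4c=\frac{2\sqrt2\,\zeta}{\pi^2S}\le\frac1S.\tag{11}$$

*Part 2: Verifying Optimality.* The maps $T_a$ are continuous and nondecreasing, and they fix $0$ and $1$. Define
$$Z_n=\min\{z\in[0,1]:T_A(z)=f_n\}.$$
This is an admissible predictor because $A$ is a function of $X$. Its distribution function in group $a$ is $G_a\circ T_a$. The difference $H_n$ of these two functions therefore equals $\mathcal Bu=\mathcal A_0u$ on $[0,1]$.

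Since $\int_0^\infty(1-\cos x)x^{-3/2}\mathrm dx=\sqrt{2\pi}$, Fubini's theorem shows that $\mathcal A_0$ multiplies the $j$-th sine coefficient by
$$2\int_0^\infty(1-\cos\pi jt)\,\nu(\mathrm dt)=2\sqrt2\,\pi c\sqrt j=\frac2{\pi^2j^2w_j}.$$
By (3), the $j$-th sine coefficient of $u$ is thus $\pi jw_jm_j(Z_n)$. In other words, $u=-C'$ for $C(z)=\sum_jw_jm_j(Z_n)\cos(\pi jz)$.

Consider the random function $\Psi(z)=(z-f_n)^2+2(-1)^AC(z)/p_A$. Its derivative $2(T_A(z)-f_n)$ is nondecreasing and vanishes at $Z_n$, so $Z_n$ minimizes $\Psi$. Expanding the quadratic penalty, we obtain for every $[0,1]$-valued random variable $Z$
$$\begin{aligned}\mathcal F_{f_n}(Z)-\mathcal F_{f_n}(Z_n)&=\mathbb E[\Psi(Z)-\Psi(Z_n)]+\sum_jw_j\big(m_j(Z)-m_j(Z_n)\big)^2\\&\ge\sum_jw_j\big(m_j(Z)-m_j(Z_n)\big)^2.\end{aligned}\tag{12}$$

*Part 3: Removing the Smoothing.* Let $Z$ be the score of a minimizer of (1). Then $\mathcal F_f(Z)\le\mathcal F_f(Z_n)$. We also have $|\mathcal F_f-\mathcal F_{f_n}|\le2\,\mathbb E|f-f_n|\le2/n$. The left side of (12) is therefore at most $4/n$, so $m_j(Z_n)\to m_j(Z)$ for every $j$.

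By (3), the bounded functions $H_n$ converge weakly in $L^2[0,1]$ to $H$. The bound (11) passes to weak limits almost everywhere, and it extends to all $z$ by right-continuity. ∎

**Proof of Theorem 5.4.** The upper bounds follow from Lemma 4.1 and Theorems 5.1 and 5.3 with $\lambda=S/(\pi\zeta)$.

For the lower bounds, let $\kappa$ have an $\varepsilon$-private tracking scheme with noise level $\sigma$. Lemma A.1, applied to $\delta_0$ and $\delta_1$, gives $\|\phi(1)-\phi(0)\|^2\le2S$. Let $A$ be uniform, and let $Y$ be binary with
$$\mathbb P(Y=1|A=a)=\tfrac12\big(1+(2a-1)q\big),\qquad q\in(0,1).$$
Take either $X=Y$ or $X=(Y,A)$. In both cases, the predictor $Z=Y$ has $F=q^2\|\phi(1)-\phi(0)\|^2\le2Sq^2$. For any minimizer, the decision $\widehat Y=\mathbb 1[Z>\frac12]$ therefore errs with probability
$$e=\mathbb P(\widehat Y\ne Y)\le4\,\mathbb E(Z-Y)^2\le8Sq^2.$$

If $X=Y$, then $\widehat Y$ is independent of $A$ given $Y$. As $Y$ is uniform, the acceptance rates of the groups differ by $q(1-2e)\ge q(1-16Sq^2)$. The choice $q=1/(7\sqrt S)$ gives $\Delta\ge33/(343\sqrt S)\ge1/(11\sqrt S)$.

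If $X=(Y,A)$, then the data are aware. The error probabilities of the two groups sum to $2e$, so the acceptance rates differ by at least $q-2e\ge q-16Sq^2$. The choice $q=1/(32S)$ gives $\Delta\ge1/(64S)$. ∎
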